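# Graduated Non-Convexity by Averaging Convex Functions

Claude

*Autonomous unpublished manuscript*

## Abstract

Reconstruction with discontinuities leads to non-convex energies, and Graduated Non-Convexity (GNC) needs a convex energy from which to start. Nielsen showed that blurring the smoothness function with a wide enough Gaussian supplies one. His assumption is that this function is the sum of an integrable function and a function whose second derivative is bounded below by a constant greater than $-\frac12$; the convolution must also exist. This note gives a simpler proof. Two identities display the blurred energy as a strictly convex quadratic plus integrals of convex functions. No Hessian is formed, and only the Gaussian is differentiated. The proof gives a threshold for the standard deviation in terms of the curvature bound and the positive and negative masses of the integrable part. No smaller threshold in these terms works for all signal lengths. Nielsen's printed threshold follows when the integrable part is non-positive, as for the weak string, but an example shows that it is false in general.

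## 1 Introduction

Regularization, in the sense of Tikhonov and Arsenin [1], recovers a signal by minimizing a data term plus a stabilizing term. Stabilizers that tolerate discontinuities, such as that of Geman and Geman [2], make the energy non-convex. The GNC algorithm of Blake and Zisserman [3] therefore minimizes a convex substitute first, and follows the minimum while the substitute is deformed into the true energy.

Nielsen [4] proposed Gaussian convolution of the smoothness function as a general source of such substitutes. His main theorem says that the energy becomes convex at a large enough scale if the smoothness function is an integrable perturbation of one with sufficiently little negative curvature. His proof estimates the second derivative of the convolution and inserts the estimate in the Hessian of the energy. It is the simplest earlier proof that I know. I have not been able to consult his later article [5], and my remarks on constants concern [4] only.

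The proof given here rests on the fact that sums and integrals of convex functions are convex. Its tools are standard. Balancing a non-convex penalty against the data term goes back to Blake and Zisserman [3]. Selesnick, Parekh and Bayram [6] use this balance for first differences and, as I recall, also split the data term over neighbouring pairs. Parekh and Selesnick [7] obtain the corresponding convexity condition from eigenvalues. Mobahi [8] studies Gaussian smoothing of whole objective functions. Müller and Glasmachers [9] show by averaging that smoothing preserves strong convexity, and then treat a perturbation by Fourier analysis. Here the perturbation is handled by averaging too.

The complete proof is in Appendix A and uses no result from these works.

## 2 Signal reconstruction

Let $c\in\mathbb R^N$ be the measured signal, $s\in\mathbb R^N$ a candidate reconstruction, and $d_i=s_i-s_{i-1}$. A smoothness function $f:\mathbb R\to\mathbb R$ defines the energy

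$$E[f](s)=\sum_{i=1}^N(s_i-c_i)^2+\sum_{i=2}^N f(d_i).$$

The weak string is the case $f(t)=\lambda\min(t^2,T^2)$ with $\lambda,T>0$. Smoothness focusing replaces $f$ by

$$f_\sigma(t)=\int_{\mathbb R}G_\sigma(y)f(t-y)\,dy,\qquad G_\sigma(x)=\frac{e^{-x^2/2\sigma^2}}{\sqrt{2\pi}\,\sigma}.$$

We say that $f_\sigma$ *exists* if the integral converges absolutely for every $t$. This is assumed tacitly in [4].

## 3 GNC by Gaussian smoothing

Write $h_+=\max(h,0)$ and $h_-=\max(-h,0)$.

**Theorem** *Let $f=g+h$, where $g(t)+\frac a2t^2$ is convex for some real $a$ and $h$ is Lebesgue integrable. Let $\sigma>0$ be such that $f_\sigma$ exists, and put*

$$A_\pm=\int_{\mathbb R}h_\pm,\qquad B=\frac{A_++2e^{-3/2}A_-}{\sqrt{2\pi}},\qquad k=a+\frac B{\sigma^3}.$$

*Then $f_\sigma(t)+\frac k2t^2$ is convex. If $k\le\frac12$, the energy $E[f_\sigma]$ is strictly convex for every $N$ and every $c$.*

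Nielsen's hypothesis $g''\ge-b^2+\epsilon$, with $\epsilon>0$, is covered by $a=b^2-\epsilon$. In his notation the first conclusion gives

$$\sigma^3>B/\epsilon\quad\Longrightarrow\quad f_\sigma''>-b^2\ \text{ everywhere},\tag{1}$$

and for $b^2=\frac12$ the second gives a convex energy. With $A=\int|h|$ we have $B\le A/\sqrt{2\pi}$, so $\sigma^3>A/(\sqrt{2\pi}\,\epsilon)$ is always enough.

The idea is to add the compensating parabola before integrating. The function $f_\sigma$ is a mixture of translates of $g$ and signed translates of the Gaussian. Each of these becomes convex when it is given its own share of the parabola, and the shares total $\frac k2t^2$. By the parallelogram law, the data term can supply $\frac14d_i^2$ to every pair of neighbours and remain strictly convex.

The proof in [4] is already short, and two of its ingredients are kept: the separate treatment of $g$ and $h$, and a bound on $G_\sigma''$. The rest is replaced by two identities:

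- Equation 4 replaces the computation of the tridiagonal Hessian and the test of its definiteness.
- Equation 6 replaces two differentiations under the integral sign and the chain of estimates that follows them.

In particular, the interchange $(G_\sigma*g)''=G_\sigma*g''$ no longer has to be justified, and $g$ may have corners, as $|t|$ does.

## 4 The printed threshold and the optimal one

Lemma 2 of [4] asserts the conclusion of Equation 1 under the condition

$$\sigma^3>\frac{\sqrt{2\pi}\,e^{-3/2}}{2}\,\frac A\epsilon\approx0.280\,\frac A\epsilon.\tag{2}$$

This constant cannot be proved in general. Take $b^2=\frac12$, $\epsilon=1$, $g(t)=t^2/4$ and $h=G_{0.1}$, so that $A=1$. Then $\sigma=0.7$ satisfies Equation 2. But $G_{0.7}*G_{0.1}=G_{1/\sqrt2}$, and so

$$f_\sigma''(0)=\frac12-\frac2{\sqrt\pi}<-0.628.$$

The energy is affected as well. Along the line $s_i=(-1)^ir$, its second derivative at $r=0$ is

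$$2N+4(N-1)f_\sigma''(0),\tag{3}$$

which is negative for $N\ge5$. The error arises because [4] takes the maximum of $|G_\sigma''|$ at the side lobes, whereas it lies at the origin. A factor $2/\sqrt{2\pi}$ is also inverted there in solving for $\sigma$.

The constant $k$ of the Theorem is optimal. Given $a$, $A_\pm$ and $\sigma$, take $g(t)=-\frac a2t^2$ and $0<\tau<\sigma$. Let $h$ equal $A_+/\tau$ on $[0,\tau]$, $-A_-/\tau$ on $[\sqrt3\sigma,\sqrt3\sigma+\tau]$, and zero elsewhere. As $\tau\to0$,

$$f_\sigma''(0)=-a+\int_{\mathbb R} h(y)G_\sigma''(y)\,dy\ \longrightarrow\ -a+A_+G_\sigma''(0)-A_-G_\sigma''(\sqrt3\sigma)=-k.$$

Thus $k$ cannot be lowered. If $k>\frac12$, then Equation 3 is negative for small $\tau$ and large $N$, and the energy is not convex. The example also shows that the bound on $G_\sigma''$ used in Appendix A is itself a limiting case of the Theorem.

Comparing Equations 1 and 2, the printed condition is valid for all functions with given masses $A_\pm$ exactly when

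$$A_++2e^{-3/2}A_-\le\pi e^{-3/2}A.$$

In all these cases it follows from the Theorem. They include every $h\le0$, and hence the weak string. In the other cases only the constant must change, and Nielsen's conclusion that a large enough $\sigma$ gives convexity stands.

## 5 Other stabilizing terms

The argument extends to penalties on any finite family of linear functionals $L_j$ with $\sum_j(L_js)^2\le M|s|^2$. One may take $M=4^n$ for differences of order $n$, and $M=8$ for the horizontal and vertical differences of an image. Under the hypotheses of the Theorem, if $0\le k<2/M$, then

$$|s-c|^2+\sum_jf_\sigma(L_js)=\Big[|s-c|^2-\frac k2\sum_j(L_js)^2\Big]+\sum_j\Big[f_\sigma(L_js)+\frac k2(L_js)^2\Big]$$

is a strictly convex quadratic plus convex functions.

For first differences and a fixed length $N$, the margin $\epsilon$ can be dropped. The form $Q$ in Equation 4 is positive definite, so $Q-\eta\sum d_i^2$ is too, for some $\eta=\eta(N)>0$. Moving $\eta\sum d_i^2$ to the last sum of that equation shows that $k\le\frac12+2\eta$ suffices. Even $a=\frac12$ therefore gives a strictly convex energy whenever $\sigma^3\ge B/(2\eta)$ and $f_\sigma$ exists.

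## 6 Conclusion

Nielsen's convexity theorem has been derived from the parallelogram law, one line of calculus on the Gaussian, and the convexity of mixtures of convex functions. The same argument removes the differentiability assumption on $g$ and replaces the printed constant by the optimal one. Like the original theorem, it concerns the starting energy of GNC. It does not assert that the minimum tracked from there ends at a global minimum.

## Appendix A

The Theorem follows from two identities, one for the energy and one for the convolution.

**Lemma 1** *If $u(t)+\frac14t^2$ is convex, then $E[u]$ is strictly convex.*

**Proof** Since $\frac12(s_i^2+s_{i-1}^2)=\frac14(s_i+s_{i-1})^2+\frac14d_i^2$,

$$E[u](s)=\sum_{i=1}^N(c_i^2-2c_is_i)+\underbrace{\frac{s_1^2+s_N^2}2+\sum_{i=2}^N\frac{(s_i+s_{i-1})^2}4}_{Q(s)}+\sum_{i=2}^N\Big[u(d_i)+\frac{d_i^2}4\Big].\tag{4}$$

The first sum is affine and the last is convex. The sum of squares $Q$ is positive definite, because $Q(s)=0$ forces $s_1=0$, then $s_2=0$, and so on.
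**End of proof**

**Lemma 2** *Under the hypotheses of the Theorem, $f_\sigma(t)+\frac k2t^2$ is convex.*

**Proof** With $v=x^2/2\sigma^2$, the inequalities $v\ge0$ and $v-\frac12\le e^{v-3/2}$ give

$$-1\ \le\ \sqrt{2\pi}\,\sigma^3G_\sigma''(x)=(2v-1)e^{-v}\ \le\ 2e^{-3/2}.\tag{5}$$

Put $w=(h_++2e^{-3/2}h_-)/(\sqrt{2\pi}\,\sigma^3)$. Since $\int G_\sigma=1$ and $\int w=B/\sigma^3$,

$$f_\sigma(t)+\frac k2t^2=\int_{\mathbb R}G_\sigma(y)\Big[g(t-y)+\frac a2t^2\Big]dy+\int_{\mathbb R}\Big[h(y)G_\sigma(t-y)+\frac{w(y)}2t^2\Big]dy.\tag{6}$$

The second integral converges because $G_\sigma$ is bounded, and the first then converges because $f_\sigma$ exists. For each $y$ both brackets are convex in $t$. The first is a translate of $g(t)+\frac a2t^2$ plus an affine function, and the second is convex by Equation 5. Hence both integrals are convex.
**End of proof**

If $k\le\frac12$, then Lemma 2 shows that $u=f_\sigma$ satisfies the hypothesis of Lemma 1. This proves the Theorem.

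Only the restatement in Equation 1 needs $f_\sigma$ to have derivatives, and this is automatic. Indeed,

$$f_\sigma(t)=e^{-t^2/2\sigma^2}\int_{\mathbb R} e^{ty/\sigma^2}f(y)G_\sigma(y)\,dy,$$

and absolute convergence at $\pm t$ allows the exponential series to be integrated term by term. The integral is thus an everywhere convergent power series in $t$. Lemma 2 then reads $f_\sigma''\ge-k$, and $k<b^2$ when $a=b^2-\epsilon$ and $\sigma^3>B/\epsilon$.

To illustrate, for the weak string take $g=\lambda T^2$ and $h(t)=-\lambda(T^2-t^2)_+$. Then $a=A_+=0$ and $A_-=\frac43\lambda T^3$, so the energy is strictly convex whenever

$$\sigma^3\ge\frac{16\,e^{-3/2}}{3\sqrt{2\pi}}\,\lambda T^3.$$

In particular $\sigma\ge0.781\,\lambda^{1/3}T$ suffices, compared with approximately $0.91\,\lambda^{1/3}T$ in [4].
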